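\documentclass[journal,letterpaper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[compress]{cite}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Virtual Service Embedding with Departures:\\ Tight Guarantees against the Offline Peak Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sharing virtual machines (VMs) among services with different latency targets lowers the cost of network slicing. Einziger, Scalosub, Chiasserini and Malandrino gave an asymptotic ratio of 2 for their sharing algorithm, REShare, provided that no service ever leaves. We determine how far such a guarantee extends when services have arbitrary finite lifetimes. We keep their model, with fixed per-job delay budgets and no migration, and compare the expected cost at any time with the peak cost of the best offline embedding. Let $K$ be the ratio of the VM capability to the smallest load, and let $H=\Gamma|\Vc|\ln K$, where $|\Vc|$ counts the network functions and $\Gamma$ is an explicit function of the layer costs. As $K$ grows with the other parameters fixed, the optimal asymptotic competitive ratio is $(1+o(1))H$ for algorithms that use randomization (against an oblivious adversary), announced lifetimes, or both. For algorithms that use neither, it is $(e+o(1))H$ on one layer, and between $(e-o(1))H$ and $(e^2/2+o(1))H$ on several. REShare itself has ratio $\Theta(K)$, the same order as never sharing a VM.
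\end{abstract}

\section{Introduction}\label{sec:intro}

A network slice is built from virtual network functions (VNFs), which run on virtual machines (VMs) located anywhere between the edge and the cloud. Services that need the same VNF may share a VM. The VM must then be fast enough for the strictest of them, so one service with a tight latency target limits the traffic that the whole VM can carry.

Einziger, Scalosub, Chiasserini and Malandrino~\cite{reshare} model this trade-off and propose the REShare algorithm. It divides the delay budgets into ranges, shares VMs only inside a range, and narrows the ranges as the load grows. REShare is meant for services that come and go, and it is simulated on such workloads. Its asymptotic competitive ratio of 2, however, is derived for services that stay forever.

We ask what any algorithm can guarantee once departures are allowed. If almost all services leave, the remaining ones may be scattered over many VMs, and without migration they cannot be regrouped. We therefore use the benchmark of dynamic bin packing~\cite{cgj}, which is the \emph{peak} cost of the offline optimum. Without departures, this is the benchmark of~\cite{reshare}. With departures but a single VNF, layer and latency target, the number of VMs can be kept within a factor $2.788$ of it~\cite{cgj}. To our knowledge, the only lower bounds available for departures were the constants from this special case, the largest being $8/3$~\cite{wyb}.

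We show that dissimilar latency targets make the ratio logarithmic, and we find its leading constant. Let $K$ be the ratio of the VM capability to the smallest load, and let $H=\Gamma|\Vc|\ln K$. Here $\Vc$ is the set of VNFs, and $\Gamma$ depends only on the layer costs and equals 1 for one layer. Our contributions are the following, where $K\to\infty$ with the other parameters fixed, and additive constants may depend on $K$ but not on the requests or their lifetimes:
\begin{itemize}
\item we prove that no algorithm has ratio below $H-O(\ln\ln K)$, even if it is randomized and is told each lifetime on arrival;
\item we attain ratio $(1+o(1))H$ with a deterministic algorithm that uses lifetimes, and also with a randomized one that does not (in expectation at each time, against an oblivious adversary);
\item we prove that deterministic algorithms that do not use lifetimes have ratio at least $eH-O(\ln\ln K)$; the leading term is tight on one layer, and within a factor $e/2$ on several;
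\item we show that latency ranges of any fixed width cannot reach $(1+o(1))H$, and that REShare has ratio $\Theta(K)$.
\end{itemize}

Sec.~\ref{sec:model} gives the model, and Sec.~\ref{sec:approach} explains the ideas. The lower bounds are proved in Sec.~\ref{sec:lower} and the upper bounds in Secs.~\ref{sec:spread} and~\ref{sec:blind}. Sec.~\ref{sec:related} covers earlier work, and Sec.~\ref{sec:conclusions} lists open questions.

\begin{table}[t]
\centering
\caption{Main notation}\label{tab:notation}
\begin{tabular}{|c|l|}
\hline
Symbol & Meaning\\
\hline\hline
$\Vc$, $L$ & set of VNFs, number of layers\\ \hline
$\bar\mu$, $\lambda_{\min}$ & top speed of a VM, smallest load\\ \hline
$K$ & $\bar\mu/\lambda_{\min}$\\ \hline
$\kappa_\ell$ & cost of a VM at top speed in layer $\ell$\\ \hline
$\gamma_\ell$, $\Gamma$, $H$ & quantities defined in (\ref{eq:H})\\ \hline
$w_j$, $f_j$, $\ell_j$ & size, tolerance and top layer of job $j$\\ \hline
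$p_j$ & price of job $j$, equal to $\kappa_{\ell_j}w_j/f_j$\\ \hline
$\Phi(t)$ & demand: total price of the active jobs\\ \hline
$\phi_t(A,\sigma)$ & cost of algorithm $A$ on input $\sigma$ at time $t$\\ \hline
$\OPT(\sigma)$ & least peak cost of an offline embedding\\ \hline
\end{tabular}
\end{table}

\section{System Model}\label{sec:model}

We use the model of~\cite{reshare}. Tab.~\ref{tab:notation} collects the notation.

{\bf Network system.}
Datacenters form layers $0,\dots,L-1$, reached with forwarding latencies $d_0<\dots<d_{L-1}$. Nodes of one layer are interchangeable, and each layer has as many VMs as needed. A VM stays in one layer, runs one VNF $v\in\Vc$, and has an adjustable speed $\mu\le\bar\mu$. VNF $v$ has complexity $\theta_v\in(0,1]$, and we write $\theta_{\min}=\min_v\theta_v$.

{\bf Services.}
A request specifies a set of VNFs, a load of at least $\lambda_{\min}$, an end-to-end latency target, and arrival and departure times. It creates one \emph{job} per VNF. Its \emph{top layer} $\ell$ is the highest layer where private VMs at top speed would meet the target. The target minus $d_\ell$ is split into fixed per-job budgets, in proportion to the delays on such private VMs. A request with one VNF thus gives the whole amount to its only job.

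{\bf Latency.}
A job $j$ with load $\lambda_j$, budget $D_j$ and top layer $\ell_j$ must be assigned on arrival to a VM that runs its VNF in a layer at most $\ell_j$. It is \emph{active}, and stays on that VM, until it departs. A VM is an $M/M/1$ queue. If it runs $v$ with total load $\Lambda$, each of its jobs $j$ requires $\mu-\theta_v\Lambda\ge1/D_j$.

{\bf Cost.}
A nonempty VM in layer $\ell$ costs $\kappa_f^\ell+\kappa_p^\ell\mu$, with nonnegative coefficients, and an empty one is switched off. The costs at top speed, $\kappa_\ell=\kappa_f^\ell+\kappa_p^\ell\bar\mu$, satisfy $\kappa_0>\dots>\kappa_{L-1}>0$. With $1/\kappa_{-1}=0$, we define
\begin{equation}\label{eq:H}
\gamma_\ell=\frac1{\kappa_\ell}-\frac1{\kappa_{\ell-1}},\quad
\Gamma=\sum_{\ell=0}^{L-1}\kappa_\ell\gamma_\ell,\quad
H=\Gamma|\Vc|\ln K.
\end{equation}
Thus $1\le\Gamma\le L$. The three-layer scenario of~\cite{reshare} has costs in proportion $7.5:2.5:1$, which gives $\Gamma=34/15$.

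\subsection{Problem formulation}

The \emph{size} and \emph{tolerance} of a job $j$ of VNF $v$ are
\[
w_j=\frac{\lambda_j}{\lambda_{\min}},\qquad
f_j=\frac{\bar\mu-1/D_j}{\theta_v\lambda_{\min}}.
\]
A job meets its budget on a private VM, so $1\le w_j\le f_j<K/\theta_v$. Its \emph{price} is $p_j=\kappa_{\ell_j}w_j/f_j$. The \emph{demand} $\Phi(t)$ is the total price of the jobs active at time $t$.

\begin{lemma}\label{lem:cost}
Jobs of one VNF, with total size $W$ and smallest tolerance $F$, meet their budgets on a common VM if and only if $W\le F$. In layer $m$, the cost $c$ of that VM satisfies
\[
\kappa_m\max\{W/F,\ 1-F/K\}\le c\le\kappa_m .
\]
Every embedding costs at least $\Phi(t)$ at time $t$.
\end{lemma}
\begin{proof}
The least speed that meets all budgets is $\theta_v\lambda_{\min}W+\max_j1/D_j=s\bar\mu$, where $s=1-\theta_v(F-W)/K$. We have $s\le1$ exactly when $W\le F$, and then $s\kappa_m\le c\le\kappa_m$. From $\theta_v/K<1/F$ we get $s\ge W/F$, and from $\theta_v\le1$ we get $s\ge1-F/K$. Finally, each job on the VM has $\kappa_{\ell_j}\le\kappa_m$ and $f_j\ge F$, so their prices sum to at most $\kappa_mW/F$.
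\end{proof}

Let $\phi_t(A,\sigma)$ be the cost of algorithm $A$ at time $t$ on a finite input $\sigma$. Let $\OPT(\sigma)$ be the least peak cost of an offline embedding of $\sigma$ without migration. We call $A$ \emph{$\rho$-competitive} if, for some $\beta$ independent of the input,
\begin{equation}\label{eq:def}
\E\,\phi_t(A,\sigma)\le\rho\,\OPT(\sigma)+\beta\quad\text{for all $\sigma$ and $t$.}
\end{equation}
The input is fixed before the random choices of $A$. The (asymptotic) \emph{ratio} of $A$ is the infimum of such $\rho$. An algorithm is \emph{lifetime-aware} if it is told the departure time of each job on arrival, and \emph{lifetime-blind} if it learns of departures only as they occur. Simultaneous events are handled one by one, departures first.

Throughout, $\lambda_{\min}\to0$ while the other system parameters stay fixed, and $K$ is assumed large enough. Constants in $O(\cdot)$ depend only on the fixed parameters. We write $O_K(1)$ for a bound that may also depend on $K$, but not on the input.

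\section{Approach and Main Results}\label{sec:approach}

\begin{table}[t]
\centering
\caption{Optimal ratio divided by $H$, as $K\to\infty$}\label{tab:results}
\begin{tabular}{|l|c|c|}
\hline
 & Lifetime-aware & Lifetime-blind\\
\hline\hline
Randomized, any $L$ & $1$ & $1$\\ \hline
Deterministic, $L=1$ & $1$ & $e$\\ \hline
Deterministic, any $L$ & $1$ & in $[e,\,e^2/2]$\\ \hline
\end{tabular}
\end{table}

Tab.~\ref{tab:results} summarizes Theorems~\ref{thm:lower}, \ref{thm:lowerdet}, \ref{thm:spread} and~\ref{thm:blind}. The lower bounds use only single-VNF requests of equal load. The upper bounds allow arbitrary requests and are proved against the peak demand. By Lemma~\ref{lem:cost}, the table is therefore unchanged if the offline optimum may migrate jobs.

The difficulty comes from jobs that outlive their neighbors. A job of size 1 and tolerance $f$ has only $1/f$ of the price of a VM. Yet it keeps its VM open and limits the load of that VM to $f$. We call such a survivor a \emph{pin}. An adversary can afford to pin almost every VM, so an algorithm ends up paying for a standing stock of VMs, each with its own load limit. The question is how small that stock can be.

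\subsection{An illustrative example}

The following calculation is only meant as intuition. Take one VNF, one layer with unit cost, jobs of size 1, and demand at most $B$.

Suppose first that the tolerances are divided into ranges $[g,xg)$. The VMs of such a range may be pinned at $g$ while its jobs have tolerance nearly $xg$, so the range needs $xB$ VMs. There are $\ln K/\ln x$ ranges. The total is smallest at $x=e$, where it equals $eB\ln K$.

Suppose instead that we keep a pool of $B/g$ VMs with load limit $g$, for every integer $g\le K$. Each pool has room for $B$ jobs, and there are about $B\ln K$ VMs in all. We send a job of integer tolerance $f$ to a uniformly random pool among $1,\dots,f$. The expected load of a pool is then at most $\sum_j1/f_j\le B$. Mixing dissimilar jobs on purpose thus saves a factor $e$.

This scheme has a weakness. An adversary who sees the placements can retain just the jobs that landed far below their tolerance, and so block the strict pools cheaply. We show that this costs every deterministic lifetime-blind algorithm the whole factor $e$, and that knowing the order of departures is enough to recover it.

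\section{Lower Bounds}\label{sec:lower}

\subsection{Common setting}

Let $\xi=1/\ln K$ and $F_i=\xi^{-4}e^{i\xi}$ for $i=1,\dots,S$, where $S$ is the largest index with $F_S\le\xi K$. Then
\begin{equation}\label{eq:S}
S\xi=\ln K-O(\ln\ln K),\qquad S\le\xi^{-2}.
\end{equation}
A \emph{$(v,\ell,i)$-job} has VNF $v$, top layer $\ell$, size 1 and tolerance $F_i$. It is created by a single-VNF request with load $\lambda_{\min}$ and target $d_\ell+1/(\bar\mu-\theta_v\lambda_{\min}F_i)$. Indeed, this target can be met in layer $\ell$. It is at most $d_\ell+1/((1-\xi)\bar\mu)$, so for large $K$ it cannot be met in a higher layer.

{\bf The offline embedding.}
We will divide each input into \emph{batches}, each made of $(v,\ell,i)$-jobs for one triple $(v,\ell,i)$. Only $O_K(1)$ batches will be active at a time. The jobs of a batch will leave together, or in order of arrival, or only after the last arrival of the input.

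Offline, each batch gets its own VMs in layer $\ell$, filled in order of arrival with $\lfloor F_i\rfloor\ge(1-\xi)F_i$ jobs each. Until the last arrival of the input, at most two VMs per batch are partly filled. Afterwards the cost can only fall. Hence
\begin{equation}\label{eq:offline}
\OPT(\sigma)\le\frac{\max_t\Phi(t)}{1-\xi}+O_K(1).
\end{equation}

{\bf The online cost.}
We will count VMs in the layers up to $\ell$, and convert the counts into costs as follows.

\begin{lemma}\label{lem:abel}
Let $0=a_0<a_1<\dots<a_n$. If $\sum_{k\le i}x_k\ge Ca_i$ for $i=1,\dots,n$, then $\sum_{k}x_k/a_k\ge C\sum_k(1-a_{k-1}/a_k)$.
\end{lemma}
\begin{proof}
With $X_i=\sum_{k\le i}x_k$, the left side equals $X_n/a_n+\sum_{i<n}X_i(1/a_i-1/a_{i+1})$. This increases in every $X_i$, and equals the right side when all $X_i=Ca_i$.
\end{proof}

\begin{lemma}\label{lem:layers}
Consider the VMs that, at a given time, host a job of tolerance at most $\xi K$. Suppose that, for all $v$ and $\ell$, the expected number of them running $v$ in layers $0,\dots,\ell$ is at least $C/\kappa_\ell$. Then their expected cost is at least $(1-\xi)\Gamma|\Vc|C$.
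\end{lemma}
\begin{proof}
By Lemma~\ref{lem:cost}, such a VM in layer $m$ costs at least $(1-\xi)\kappa_m$. For each $v$, apply Lemma~\ref{lem:abel} with $a_{m+1}=1/\kappa_m$ and with $x_{m+1}$ the expected count in layer $m$. The sum on its right side is $\Gamma$.
\end{proof}

\subsection{Arbitrary algorithms}

\begin{theorem}\label{thm:lower}
Every algorithm, even a randomized and lifetime-aware one, has ratio at least $H-O(\ln\ln K)$.
\end{theorem}
\begin{proof}
Fix a large $B$. We build a random input that does not depend on the algorithm. For $i=1,\dots,S$ in increasing order, there is one \emph{phase} for each pair $(v,\ell)$. It consists of $\lceil BF_i/\kappa_\ell\rceil$ many $(v,\ell,i)$-jobs, whose total price is between $B$ and $B+\kappa_0$. Each job is \emph{marked} independently with probability $\xi^3$.

\emph{Timing.} We maintain a window $(a,b)$, initially $(0,1)$. At the start of a phase, we fix equally spaced arrival times inside the first half of the window, and replace the window by its second half. Each job in turn announces the midpoint $z$ of the current window as its departure time. We then set $b=z$ if the job is marked, and $a=z$ if it is not.

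The windows are nested. Hence all jobs of a phase are active together, and the unmarked ones leave, in order of arrival, before the next phase arrives. All marked jobs are active at the midpoint $t^*$ of the final window. What the algorithm has seen when it places a job depends only on the marks of earlier jobs. The placement is therefore independent of the job's own mark.

\emph{Offline cost.} Each phase gives one batch of marked jobs and one of unmarked jobs. The expected total price of all marked jobs is at most $|\Vc|LS\xi^3(B+\kappa_0)$. By (\ref{eq:S}) and (\ref{eq:offline}),
\begin{equation}\label{eq:optB}
\E\,\OPT(\sigma)\le(1+O(\xi))B+O_K(1).
\end{equation}

\emph{Online cost.} Fix $v$ and $\ell$. Let $n_k$ be the expected number of VMs running $v$ in layers $0,\dots,\ell$ whose first marked job has tolerance $F_k$. All these VMs are open at $t^*$.

In phase $(v,\ell,i)$, let $X$ count the jobs placed on a VM that has no marked job yet. Each of them becomes the first marked job of its VM with probability $\xi^3$. Thus $\xi^3\,\E X\le n_i$, and $F_i\ge\xi^{-4}$ gives $\E X\le\xi n_iF_i$.

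Every other job of the phase joins a VM whose first marked job has tolerance $F_k$ for some $k\le i$. Such a VM holds at most $F_k$ jobs at a time. As the jobs of the phase are active together,
\begin{equation}\label{eq:capacity}
(1+\xi)\sum_{k\le i}n_kF_k\ge\frac{BF_i}{\kappa_\ell}\qquad(i=1,\dots,S).
\end{equation}
Lemma~\ref{lem:abel}, with $a_k=F_k$ and $x_k=n_kF_k$, yields
\begin{equation}\label{eq:count}
\sum_kn_k\ge\frac{B}{(1+\xi)\kappa_\ell}\Bigl(1+(S-1)(1-e^{-\xi})\Bigr).
\end{equation}
The right side is at least $(1-O(\xi))S\xi B/\kappa_\ell$. By Lemma~\ref{lem:layers} and (\ref{eq:S}), the expected cost at $t^*$ is at least $(H-O(\ln\ln K))B$.

Now apply (\ref{eq:def}) to each outcome $(\sigma,t^*)$ and average. Using (\ref{eq:optB}) and letting $B\to\infty$ proves the claim.
\end{proof}

The lifetimes in this input differ by factors exponential in the number of jobs. The theorem thus does not cover lifetime-aware algorithms whose additive constant may depend on the spread of the lifetimes.

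\subsection{Deterministic lifetime-blind algorithms}

{\bf High-level description.}
The previous input moved up through the tolerances once. The next one sweeps down repeatedly, and holds each job until its VM is of no further use to the sweep. Whenever the algorithm opens a VM or lowers the load limit of one, a pin makes the change permanent. The algorithm must eventually serve a whole sweep with no such change. In that sweep, each place on a VM can be used only once.

\begin{theorem}\label{thm:lowerdet}
Every deterministic lifetime-blind algorithm has ratio at least $eH-O(\ln\ln K)$.
\end{theorem}
\begin{proof}
Since the algorithm is deterministic and lifetime-blind, we may choose each departure after seeing the placement, and still obtain a fixed input. Fix a large $B$ and let $M=\lceil eHB/\kappa_{L-1}\rceil$.

A \emph{sweep} for $(v,\ell)$ has steps $i=S,S-1,\dots,1$. Step $i$ releases $(v,\ell,i)$-jobs one at a time. Once placed, each job is classified as a pin or as transient. The \emph{level} of a VM is the least $k$ such that it hosts a pin of tolerance $F_k$, or $\infty$ if it hosts none. Suppose that a job of step $i$ is placed on a VM whose current level is $k$.
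\begin{itemize}
\item If $k>i$, the job is a \emph{pin}. It stays until the end of the input.
\item If $k\le i$, the job is \emph{transient}. It leaves at the end of step $k$ of the current sweep.
\end{itemize}
A step keeps releasing jobs as long as the active transient jobs have total price below $B$. No transient job outlives its sweep.

A \emph{round} consists of one sweep for each pair $(v,\ell)$. We repeat rounds, and end the input as soon as $M$ VMs host pins or a whole round has created no pin. The pins of one VM have distinct tolerances, so there are at most $MS$ pins. Each step releases finitely many transient jobs. The input is therefore finite.

\emph{Offline cost.} The transient jobs with the same sweep, arrival step and departure step form a batch, and at most $S^2$ of these batches are active at a time. The pins with the same triple $(v,\ell,i)$ form a batch too. The active transient jobs have total price at most $B+\kappa_0$. The pins have total price at most
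\[
MS\kappa_0/F_1\le M\kappa_0\xi^2=O(\xi)B+O(1).
\]
By (\ref{eq:offline}), $\OPT(\sigma)\le(1+O(\xi))B+O_K(1)$.

\emph{Online cost.} If $M$ VMs host pins, Lemma~\ref{lem:cost} shows that the cost is at least $(1-\xi)eHB$. Otherwise the last round created no pin, so no level changed during it. Consider its sweep for $(v,\ell)$.

In each step, take the total price of the active transient jobs just before the departures of that step. The sum of these $S$ quantities is at least $SB$. A job released in step $i$ onto a VM of level $k$ is counted $d=i-k+1$ times. Since $xe^{-x}\le1/e$, it contributes
\[
\frac{d\,\kappa_\ell}{F_i}
=\frac{\kappa_\ell e^{\xi}}{\xi F_k}\,d\xi\,e^{-d\xi}
\le\frac{\kappa_\ell e^{\xi-1}}{\xi F_k}.
\]
A VM of level $k$ receives jobs only in steps $i\ge k$, and all of them stay until step $k$ ends. It therefore receives at most $F_k$ jobs in the sweep, and these contribute at most $\kappa_\ell e^{\xi-1}/\xi$ together.

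Hence at least $e^{1-\xi}S\xi B/\kappa_\ell$ VMs run $v$ in layers $0,\dots,\ell$ and host pins. This holds for all $v$ and $\ell$. By Lemma~\ref{lem:layers} and (\ref{eq:S}), the cost just before the pins leave is at least $(eH-O(\ln\ln K))B$. In both cases, letting $B\to\infty$ completes the proof.
\end{proof}

{\bf Steady demand.}
Neither bound relies on a drop in demand. A job with $w=f=1$ and top layer 0 cannot share a VM, and costs exactly its price $\kappa_0$. Pad either input with such jobs, keeping at each time the fewest that bring the demand to at least $B$, until the cost is measured. The counting arguments and (\ref{eq:offline}) still hold, and the bound on the peak demand grows by at most $\kappa_0$. In the random input, a padding job arrives between phases, and leaves while the next phase arrives or at the end. Its lifetime thus reveals no future mark.

\subsection{Consequences for REShare}

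In our notation, the latency ranges $L_j$ of~\cite{reshare} are the intervals $\theta_vf\in((1+\eps)^j,(1+\eps)^{j+1}]$. Keeping these ranges apart has a cost, whatever is done inside them.

\begin{corollary}\label{cor:ranges}
Fix $\eps>0$. An algorithm that shares VMs only inside these ranges has ratio at least $\bigl(1+1/\ln(1+\eps)-o(1)\bigr)H$, even if it is randomized and lifetime-aware.
\end{corollary}
\begin{proof}
Use the input of Theorem~\ref{thm:lower}. Inequality (\ref{eq:capacity}) now holds with the sum restricted to those $k\le i$ for which $F_k$ lies in the range of $F_i$. The tolerances $F_1,\dots,F_S$ meet $R=(1+o(1))\ln K/\ln(1+\eps)$ ranges. Applying Lemma~\ref{lem:abel} in each range replaces the last factor of (\ref{eq:count}) by $R+(S-R)(1-e^{-\xi})=R+(1-o(1))\ln K$. The rest of the proof is unchanged.
\end{proof}

REShare is deterministic and lifetime-blind. It places jobs in their top layer and shares VMs only inside the ranges of its current $\eps$. It halves $\eps$ when the cost of a fractional shadow solution, for the jobs seen since the last change, reaches a threshold that is fixed between changes. It undoes a halving only when the total load falls below its value at that halving~\cite[Alg.~4]{reshare}.

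\begin{theorem}\label{thm:reshare}
With departures, REShare has ratio $\Theta(K)$.
\end{theorem}
\begin{proof}
An algorithm that places jobs in their top layer pays at most $\sum_j\kappa_{\ell_j}\le(K/\theta_{\min})\Phi(t)$, summing over the active jobs. This gives the upper bound.

For the lower bound, all jobs have size 1, the same VNF, and top layer $L-1$. Write $\kappa=\kappa_{L-1}$. First release identical jobs of the lowest range until $\eps<1/K$, and keep them to the end. This takes finitely many jobs, because their shadow cost grows without bound. From then on $\eps$ stays below $1/K$, so distinct integer tolerances up to $K/2$ never share a VM.

Let $n=\lfloor K/4\rfloor$ and let $N$ be a large integer. For $f=n,\dots,2n-1$ in turn, release $Nf$ jobs of tolerance $f$. They occupy at least $N$ VMs. Keep one job on each of $N$ of these VMs, and let the others leave. REShare ends with at least $nN$ VMs, each costing at least $\kappa/2$ by Lemma~\ref{lem:cost}.

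Offline, the $nN$ kept jobs fit on $N$ VMs, and the departing jobs need at most $N$ more at any time. Thus $\OPT(\sigma)\le2N\kappa+O_K(1)$, and $N\to\infty$ gives a ratio of at least $n/4$.
\end{proof}

This does not conflict with the analysis in~\cite{reshare}, which excludes departures.

\section{The Spread Strategy}\label{sec:spread}

We now match Theorem~\ref{thm:lower} with two versions of one strategy. The first, r-Spread, is randomized and lifetime-blind. The second, d-Spread, is deterministic and lifetime-aware. Neither knows the peak demand in advance.

\subsection{Algorithm description}\label{sec:description}

Let $\eta=(\ln K)^{-1/6}$, which we may assume is at most $1/20$. Let $g_k=e^{k\eta}$ for every integer $k$, and
\[
q=\lceil\eta^{-1}\ln(1/\eta)\rceil,\qquad J=\lceil\eta^{-1}\ln(K/\theta_{\min})\rceil .
\]
Then $q\le\eta^{-2}$ and $\eta(J+q)=(1+O(\eta))\ln K$.

A job is \emph{large} if $w_j>\eta^2f_j/2$, and \emph{small} otherwise. A large job gets a private VM in its top layer. A small job has \emph{class} $(v,\ell,i)$ if it has VNF $v$, top layer $\ell$, and $g_i\le f_j<g_{i+1}$. Note that $0\le i<J$.

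{\bf Pools.}
A \emph{pool} is a sequence of VMs, numbered $1,2,\dots$, with a common VNF, layer and \emph{cap} $g$. A job sent to the pool joins the first VM whose total size stays at most $g$. The \emph{load} of a pool is the total size of its active jobs. A small job $j$ will only be sent to pools of its VNF, in layers at most $\ell_j$, with
\begin{equation}\label{eq:cap}
\eta f_j/2\le g\le f_j .
\end{equation}
All placements are then feasible, and $w_j\le\eta g$.

There is a \emph{common pool} $(v,m,k)$, with VNF $v$, layer $m$ and cap $g_k$, for each $v$, $m$ and $-q<k<J$. Class $c=(v,\ell,i)$ uses the common pools $P=(v,m,k)$ with $m\le\ell$ and $i-q<k\le i$, in the proportions
\begin{equation}\label{eq:pi}
\pi_c(P)=\kappa_\ell\gamma_m\,\frac{g_k-g_{k-1}}{g_i-g_{i-q}}.
\end{equation}
For other pools, $\pi_c(P)=0$. The sums over $m$ and $k$ telescope, so the proportions add up to 1. For these pools,
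\begin{equation}\label{eq:depth}
g_k>\eta g_i\ge\eta g_{i+1}/2,
\end{equation}
so (\ref{eq:cap}) holds. Algorithm r-Spread sends each small job of class $c$ to a pool drawn independently from $\pi_c$.

{\bf Using lifetimes.}
Algorithm d-Spread also has a \emph{reserve pool} for each class $(v,\ell,i)$, in layer $\ell$ and with cap $g_i$. Let $B_j$ be the largest demand up to and including the arrival of $j$. A small job $j$ is \emph{covered} if the jobs of its class that arrived before it and depart no earlier than it have total price at least $\eta^5B_j$. Covered jobs go to the reserve pool of their class.

Uncovered jobs follow $\pi_c$ by weighted round robin. Let $Q_c$ be the total size of all uncovered jobs of class $c$ placed so far, including those that have left. Let $Q_{c,P}$ be the part of it that was sent to $P$. The next uncovered job goes to a pool with $\pi_c(P)>0$ and $Q_{c,P}\le\pi_c(P)Q_c$. Such a pool exists, since both sides sum to $Q_c$. Alg.~\ref{alg:spread} summarizes the two versions.

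\begin{algorithm}[t]
\caption{Spread: arrival of job $j$}\label{alg:spread}
\begin{algorithmic}[1]
\If{$j$ is large}
  \State give $j$ a private VM in layer $\ell_j$; \Return
\EndIf
\State $c\gets$ class of $j$
\If{running r-Spread}
  \State draw $P$ from $\pi_c$
\ElsIf{$j$ is covered}
  \State $P\gets$ reserve pool of $c$
\Else
  \State choose $P$ with $\pi_c(P)>0$ and $Q_{c,P}\le\pi_c(P)Q_c$
  \State add $w_j$ to $Q_c$ and to $Q_{c,P}$
\EndIf
\State place $j$ on the first VM of $P$ that has room for it
\end{algorithmic}
\end{algorithm}

\subsection{Competitive ratio analysis}

Fix an input and a time $t$, and let $B=\max_{s\le t}\Phi(s)$. By Lemma~\ref{lem:cost}, $B\le\OPT(\sigma)$. We may assume $B>0$. A large job costs at most $2\eta^{-2}p_j$, so the large jobs cost at most $2\eta^{-2}B$ together.

{\bf High-level description.}
If every class were split exactly as in (\ref{eq:pi}), the common pools would cost about $HB$. Random choices keep the active jobs close to this split. Round robin does the same for the jobs that have \emph{arrived}, but those that remain may be a biased sample. The reserve pools limit this bias. They are cheap because a reserve pool is open only while its class has substantial demand.

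\begin{lemma}\label{lem:pool}
If a job finds load at most $U$ in a pool with cap $g$, it joins a VM with number at most $U/((1-\eta)g)+1$.
\end{lemma}
\begin{proof}
The job has size at most $\eta g$, so every VM that it skips holds more than $(1-\eta)g$.
\end{proof}

For a common pool $P=(v,m,k)$, let $U_P=(1+3\eta)\eta\gamma_mg_kB$. By (\ref{eq:H}),
\begin{align}
\sum_{P=(v,m,k)}\kappa_m\frac{U_P}{g_k}&\le(1+3\eta)\Gamma|\Vc|\,\eta(J+q)B\notag\\
&=(1+O(\eta))HB.\label{eq:total}
\end{align}

\begin{lemma}\label{lem:split}
For any set of small jobs with total price at most $B$, and any common pool $P$, we have $\sum_jw_j\pi_{c(j)}(P)\le U_P$, where $c(j)$ is the class of $j$.
\end{lemma}
\begin{proof}
In (\ref{eq:pi}), $g_k-g_{k-1}\le\eta g_k$ and $g_i-g_{i-q}\ge(1-\eta)g_i\ge(1-\eta)e^{-\eta}f_j$. Since $e^\eta/(1-\eta)\le1+3\eta$, this gives $w_j\pi_{c(j)}(P)\le(1+3\eta)\eta\gamma_mg_k\,p_j$. Now sum over $j$.
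\end{proof}

\begin{lemma}\label{lem:random}
Under r-Spread, the expected cost of the common pools at time $t$ is at most $(1+O(\eta))HB+O_K(1)$.
\end{lemma}
\begin{proof}
Call a job that arrives by time $t$ \emph{unlucky} if it finds load above $(1+\eta)U_P$ in its pool $P=(v,m,k)$. Given the choice of $P$, this load is a sum of independent variables in $[0,g_k]$. Its mean is at most $U_P$ by Lemma~\ref{lem:split}, so its variance is at most $g_kU_P$. By Chebyshev's inequality, the job is unlucky with probability at most $g_k/(\eta^2U_P)=O_K(1)/B$.

Every price is at least $\kappa_{L-1}\theta_{\min}/K$, so at most $O_K(1)B$ jobs are active at time $t$. The expected number of unlucky ones among them, and hence of VMs hosting them, is $O_K(1)$. By Lemma~\ref{lem:pool}, the other jobs of $P$ lie on VMs with numbers at most $(1+O(\eta))U_P/g_k+1$. The claim follows from (\ref{eq:total}).
\end{proof}

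\begin{lemma}\label{lem:reserve}
Under d-Spread, the reserve pools cost at most $2\eta^{-5}B+O_K(1)$ at time $t$.
\end{lemma}
\begin{proof}
Take a class $c=(v,\ell,i)$ whose reserve pool is nonempty at time $t$. Among the active jobs of that pool, let $j$ be the last to have arrived. Until the arrival of $j$ the demand never exceeded $B_j$, so the load of the pool never exceeded $B_jg_{i+1}/\kappa_\ell$. By Lemma~\ref{lem:pool}, all active jobs of the pool lie on VMs with numbers at most $2B_j/\kappa_\ell+1$. The pool thus costs at most $2B_j+\kappa_\ell$.

Job $j$ is still active, so the jobs that cover it are active too. The active jobs of class $c$ therefore have total price $\Phi_c\ge\eta^5B_j$, and the pool costs at most $2\eta^{-5}\Phi_c+\kappa_\ell$. There are $O_K(1)$ classes, and $\sum_c\Phi_c\le B$.
\end{proof}

\begin{lemma}\label{lem:robin}
Under d-Spread, the common pools cost at most $(1+O(\eta))HB+O_K(1)$ at time $t$.
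\end{lemma}
\begin{proof}
Fix a class $c$. Over the at most $Lq$ pools that it uses, the differences $Q_{c,P}-\pi_c(P)Q_c$ sum to zero. A difference grows only when it is at most zero, and then by at most $K/\theta_{\min}$. All of them thus stay between $-LqK/\theta_{\min}$ and $K/\theta_{\min}$. It follows that any run of consecutive uncovered jobs of class $c$, with total size $W$, sends at most $\pi_c(P)W+O_K(1)$ to $P$.

Now fix a moment no later than $t$. Among the uncovered jobs of class $c$ that have left by then, let $j$ be the last to have arrived. Call an active uncovered job of the class \emph{old} if it arrived before $j$, and \emph{recent} otherwise. If there is no such $j$, all are recent.

By the choice of $j$, the recent jobs of a class form a consecutive run. The recent jobs of all classes have total price at most $B$. By Lemma~\ref{lem:split}, they put load at most $U_P+O_K(1)$ on a common pool $P=(v,m,k)$.

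The old jobs of class $c=(v,\ell,i)$ arrived before $j$ and depart no earlier than $j$. Since $j$ was uncovered, their total price is below $\eta^5B$. If $c$ uses $P$, then by (\ref{eq:depth}) their total size is at most
\[
\eta^5Bg_{i+1}/\kappa_\ell\le2\eta^4Bg_k/\kappa_{L-1}.
\]
At most $Lq\le L\eta^{-2}$ classes use $P$. The old jobs therefore put load $O(\eta^2)Bg_k=O(\eta)U_P$ on it.

Up to time $t$, the load of $P$ thus never exceeds $(1+O(\eta))U_P+O_K(1)$. Lemma~\ref{lem:pool} and (\ref{eq:total}) complete the proof.
\end{proof}

\begin{theorem}\label{thm:spread}
The randomized lifetime-blind algorithm r-Spread and the deterministic lifetime-aware algorithm d-Spread both have ratio at most $H+O((\ln K)^{5/6})$.
\end{theorem}
\begin{proof}
Add the cost of the large jobs to the bound of Lemma~\ref{lem:random}, or to those of Lemmas~\ref{lem:reserve} and~\ref{lem:robin}. The result is at most $(H+O(\eta H)+O(\eta^{-5}))B+O_K(1)$. Both $\eta H$ and $\eta^{-5}$ are $O((\ln K)^{5/6})$.
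\end{proof}

\section{Deterministic Embedding without Lifetimes}\label{sec:blind}

\subsection{Algorithm description}

We keep the parameters, classes and pool rule of Sec.~\ref{sec:description}, and large jobs still get private VMs. We give two deterministic lifetime-blind rules for the small jobs.

{\bf Round.}
This rule is for one layer. It sends job $j$ to a pool of its VNF with cap $e^{\lfloor\ln f_j\rfloor}$. Apart from the caps and the large jobs, this is the fixed-range algorithm c-REShare of~\cite{reshare} with $1+\eps=e$.

{\bf Balance.}
This rule is for any number of layers. Let $h_\ell=\lceil\eta^{-1}\ln\kappa_\ell\rceil$, so that $\kappa_\ell\le g_{h_\ell}<e^\eta\kappa_\ell$. For $h\ge h_{L-1}$, pool $[v,h,k]$ has VNF $v$ and cap $g_k$, and lies in the lowest layer $m$ with $h_m\le h$. Its \emph{charge} is its load multiplied by $g_h/g_k$. A job of class $(v,\ell,i)$ goes to a pool of least charge among
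\begin{equation}\label{eq:triangle}
[v,\ h_\ell+x,\ i-y],\qquad x,y\in\mathbb{Z}_{\ge0},\quad x+y\le2/\eta .
\end{equation}
These pools lie in layers at most $\ell$. They satisfy (\ref{eq:cap}), because $y\le2/\eta<q$.

\subsection{Competitive ratio analysis}

\begin{theorem}\label{thm:blind}
For $L=1$, Round has ratio at most $eH+O((\ln K)^{5/6})$. For any $L$, Balance has ratio at most $\frac{e^2}{2}H+O((\ln K)^{5/6})$.
\end{theorem}
\begin{proof}
Define $B$ as before. The large jobs again cost at most $2\eta^{-2}B$.

Under Round, the jobs in a pool with cap $g$ have tolerance below $eg$, so its load is at most $egB/\kappa_0$. By Lemma~\ref{lem:pool}, the pool costs at most $eB/(1-\eta)+\kappa_0$. There are at most $|\Vc|\ln K+O(1)$ pools, and $\Gamma=1$. This proves the first claim.

Under Balance, a job $j$ adds to the charge of its pool
\[
w_j\,e^{(x+y)\eta}\,g_{h_\ell}/g_i\le e^{2+2\eta}p_j .
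\]
The charges of all pools thus sum to at most $e^{2+2\eta}B$. There are at least $2/\eta^2$ pools in (\ref{eq:triangle}), so the job finds charge at most $e^{2+2\eta}\eta^2B/2$ in the one it joins. By Lemma~\ref{lem:pool}, pool $[v,h,k]$ has at most
\[
\bigl(e^2/2+O(\eta)\bigr)\eta^2B/g_h+1
\]
open VMs. The pools in layer $m$ have $h_m\le h<h_{m-1}$, where $h_{-1}=\infty$. Over these $h$,
\[
\sum_h\frac1{g_h}=\frac{1/g_{h_m}-1/g_{h_{m-1}}}{1-e^{-\eta}}=\frac{\gamma_m+O(\eta)}{\eta}.
\]
Only $O_K(1)$ pools are ever used, and they involve at most $J+q$ values of $k$. Multiplying by $\kappa_m$ and summing over $v$, $m$ and $k$, the pools cost at most
\[
\bigl(e^2/2+O(\eta)\bigr)\Gamma|\Vc|\,\eta(J+q)B+O_K(1).
\]
Since $\eta(J+q)=(1+O(\eta))\ln K$, the second claim follows.
\end{proof}

\section{Related Work}\label{sec:related}

The model, the latency ranges, and the use of a fractional solution to bound the optimum come from Einziger et al.~\cite{reshare}. The same authors studied VNF sharing with traffic priorities in~\cite{flexshare}.

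The condition $W\le F$ of Lemma~\ref{lem:cost} defines bin packing with \emph{fragile objects}, which Bansal, Liu and Sankar~\cite{bls} introduced and approximated within a factor 2 offline. Chan et al.~\cite{chan} studied its online version without departures. Departures with a common bin capacity are the subject of dynamic bin packing, where the deterministic ratio lies between $8/3$~\cite{wyb} and $2.788$~\cite{cgj}. We know of no earlier competitive analysis of the peak cost that combines fragility with departures.

The closest earlier lower bounds concern memory allocation. Robson~\cite{robson} forced a logarithmic ratio by leaving a few survivors at each scale. Luby, Naor and Orda~\cite{lno} chose the survivors at random, and Bender et al.~\cite{bender} recently obtained the tight logarithmic order for randomized allocators. Theorem~\ref{thm:lower} borrows this idea of cheap survivors. The obstruction in those works is the contiguity of memory, which has no counterpart here. Halving a window to hide a later classification is a known device for item sizes in bin packing, used for example in~\cite{balogh}. Lower bounds that survive the announcement of durations appear in load balancing~\cite{armon}.

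Once all VMs are pinned, our problem resembles load balancing on hierarchical servers, studied by Bar-Noy, Freund and Naor~\cite{bfn}. Presenting jobs with shrinking sets of eligible servers, as our sweeps do, is standard in that area. The constant $e$ occurs there too, but for permanent jobs, and it persists for fractional assignments. The factor $e$ in Theorem~\ref{thm:lowerdet} is caused by departures and disappears with randomization.

Another line of work minimizes the total time for which bins are open~\cite{ltc,av}. Our reserve pools are similar in spirit to the algorithm of Azar and Vainstein~\cite{av}, which gives a class of items its own bins once its load passes a threshold.

\section{Conclusions and future work}\label{sec:conclusions}

The constant guarantee of~\cite{reshare} cannot be extended to services with arbitrary finite lifetimes, even against the offline peak cost. Without migration, the best ratio is $(1+o(1))\Gamma|\Vc|\ln K$. Either randomization or knowledge of the lifetimes suffices to reach it, and an algorithm with neither loses a further factor of at least $e-o(1)$. Reaching it also requires sharing VMs across the latency ranges of any fixed width.

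One leading constant remains open: for deterministic lifetime-blind algorithms on several layers, we only place it between $e$ and $e^2/2$. Our bounds are also asymptotic in $K$, and the lower-order terms of the algorithms are large. We make no claim about their performance at practical values of $K$, which calls for sharper estimates and for experiments.

\end{document}
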